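\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,parskip,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\sfL}{\mathsf{L}}
\newcommand{\sfN}{\mathsf{N}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}

\title{How much smoothness does \\ the Barron space really have?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Write $\F$ for the Fourier transform, and fix integers $n\geq2$ and $\alpha\geq1$.

Functions in the Barron space $\B^\alpha=\{\F\{\phi\}:\phi,|\cdot|^\alpha\phi\in L_1(\R^n)\}$ can be approximated by shallow networks with $m$ neurons at the rate $m^{-1/2}$ in every dimension \cite{barron}. The usual rate for functions with $s$ derivatives is $m^{-s/n}$, and Barron functions need not have more than $\alpha$ derivatives. Schavemaker \cite{sch} proposed to reconcile these facts by differentiating in another way. A Mellin multiplier of order
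\[
s_0:=\frac{n-1}{2}+\alpha
\]
is applied to each spherical harmonic component of a function, and the result is measured in a mixed norm that takes a supremum over the radial variable. This defines the ADZ space $\sfL^\alpha$. The main theorem of \cite{sch} is a chain $\B^\alpha\subset\sfL^\alpha\subset\sfN^\alpha$ of contractive inclusions, where $\sfN^\alpha$ is a space of infinitely wide networks.

It is asked in \cite[\S\,6.4]{sch} whether a smoother version of $\sfL^\alpha$ still contains $\B^\alpha$. There is room for one. Up to logarithms, the entropy numbers of the Barron ball decay like $m^{-(n/2+\alpha)/n}$ \cite{sx,mx}, so half a unit of smoothness is unaccounted for.

We settle this question for all elliptic multipliers of H\"ormander type $\rho\in(0,1]$, with the radial supremum replaced by a supremum of $L_q$ means, $1\leq q\leq\infty$. The setting of \cite{sch} is $\rho=1$, $q=\infty$. Our main result (Theorem \ref{thm:main}) says that $\B^\alpha$ lies in an ADZ space of order $s\geq s_0$, type $\rho$ and exponent $q$ \emph{if and only if}
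\begin{equation}\label{eq:range}
s\leq s_0+(1-2\rho)_+\Bigl(\frac1q-\frac12\Bigr)_+,\quad\text{with strict inequality if $q=1$ and $\rho<\tfrac12$.}
\end{equation}
Throughout this range there is a multiplier $P$, independent of $n$, for which
\[
\B^\alpha\subset\sfL^\alpha_q[P]\subset\sfN^\alpha_q[P]\quad\text{with}\quad
\|\cdot\mid\sfN^\alpha_q[P]\|\leq\|\cdot\mid\sfL^\alpha_q[P]\|\leq\|\cdot\mid\B^\alpha\|.
\]
Here $\sfL^\alpha_q[P]$ is an ADZ space of order $s$ and $\sfN^\alpha_q[P]$ is a space of infinitely wide networks. Thus the order $\frac{n-1}2+\alpha$ of \cite{sch} can be raised to any number below $\frac n2+\alpha$, and no further. Any gain at all requires both $q<2$ and $\rho<\frac12$.

The additional smoothness shows up in the rates (Theorem \ref{thm:rates}). Modulo polynomials of degree less than $\alpha$, the unit balls of the new spaces have entropy numbers of exact order $m^{-s/n}$, and shallow networks approximate them at that rate. For the space of \cite{sch} the exact order is $m^{-s_0/n}$.

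The second inclusion of \cite{sch} needs two amendments, a polynomial term and a regularity assumption. We build both into our definitions and explain in \S\,\ref{sec:amend} why they are necessary.

Apart from \cite{sch}, the closest works we know are \cite{lif,ongie,ht,sx}. In \cite{lif} the radial part of a function in the Wiener algebra is shown to have $\frac{n-1}{2}$ derivatives. In \cite{ongie,ht} networks are described through the dual Radon transform, and the order $s_0$ is central to \cite{ht}. In \cite{sx} rates are derived from smooth parametrizations of dictionaries, a result we use. See \S\,\ref{sec:discussion} for a fuller comparison.

Conventions and background are collected in \S\,\ref{sec:conv} and \S\,\ref{sec:prelim}, and the spaces are defined in \S\,\ref{sec:adz}. In \S\,\ref{sec:wave} we solve a one-dimensional problem about plane waves. In \S\,\ref{sec:main} we deduce the main theorem from it and turn to finite networks. Two proofs are deferred to the appendices.

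\section{Conventions}\label{sec:conv}

\begin{itemize}
\item $\F\{\phi\}(x)=\hat\phi(x)=\int\phi(u)e^{iu\cdot x}\,du$ and $\|\F\{\phi\}\mid\B^\alpha\|=\int|u|^\alpha|\phi(u)|\,du$.
\item Functions of $t\in(0,\infty)$ are identified with functions of $v\in\R$ through $t=e^v$. Their Fourier transforms, convolutions, $L_q$ norms and temperedness refer to $v$.
\item $M(D):=\F^{-1}M\F$ in the variable $v$. This is the Mellin multiplier $\mathcal M_0^{-1}M\mathcal M_0$ of \cite{sch}. It commutes with dilations in $t$.
\item $\theta,\omega,w$ range over $\sph^{n-1}$, which carries surface measure.
\item $K$ is the closed unit ball of $\R^n$, $\langle y\rangle:=1+|y|$ and $a_+:=\max(a,0)$.
\item $\delta^{(-\alpha)}(z)$ is $z^{\alpha-1}/(\alpha-1)!$ for $z>0$ and $0$ otherwise.
\item $T_f$ is the Taylor polynomial of degree $\alpha-1$ of $f$ at the origin.
\item $e_m(U)$ is the infimum of the radii for which $2^m$ balls cover $U$.
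\item Constants in $\lesssim$ and $\asymp$ may depend on $n,\alpha,\rho,q$, on the orders involved, and on fixed multipliers and cutoffs.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Mellin multipliers}

Let $0<\rho\leq1$. A smooth function $M$ on $\R$ is a symbol of \emph{order} $s$ and \emph{type} $\rho$, written $M\in S^s_\rho$, if $|M^{(j)}(y)|\lesssim_j\langle y\rangle^{s-\rho j}$ for all $j\geq0$ \cite{hor}. It is \emph{elliptic} if $|M(y)|\gtrsim|y|^s$ for large $|y|$.

Sufficiently high derivatives of $y^jM(y)$ are integrable. Hence $\F^{-1}\{M\}$ agrees with a Schwartz function outside any neighbourhood of $0$, and $M(D)$ is pseudolocal. An elliptic $M(D)$ lowers local Sobolev regularity by exactly $s$, so it is reasonable to regard it as a derivative of order $s$.

\begin{lem}\label{lem:chirp}
Away from $y=0$, the Fourier transform of $e^{-it}$ is $\Gamma(iy)e^{\pi y/2}$. This function and its derivatives decay exponentially as $y\to-\infty$. For $y\geq1$ it equals
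\[
y^{-1/2}\beta(y)e^{i(y\log y-y)},\qquad\text{where }|\beta|\asymp1\text{ and }|\beta^{(j)}(y)|\lesssim_jy^{-j}.
\]
The Fourier transform of $\cos(Nt)$ is $\frac12(1+e^{-\pi y})N^{-iy}\Gamma(iy)e^{\pi y/2}$ away from $0$.
\end{lem}
\begin{proof}
In $\int_0^\infty e^{-zt}t^{\epsilon+iy-1}\,dt=\Gamma(\epsilon+iy)z^{-\epsilon-iy}$, let $\epsilon\downarrow0$ and then let $z\to\pm i$ within the right half plane. The estimates follow from Stirling's formula in sectors and Cauchy's inequalities.
\end{proof}

\subsection{A family of Banach spaces}

For $g$ on $\R$ and $h$ on $\sph^{n-1}\times\R$ put
\[
[g]_q:=\sup_{r>0}\Bigl(\frac1{2r}\int_{-r}^r|g(t)|^q\,dt\Bigr)^{1/q},\qquad\|h\|_{1,q}:=\int[h(\theta,\cdot)]_q\,d\theta,
\]
with $[g]_\infty:=\|g\|_\infty$. Let $L_{1,q}$ be the Banach space of those $h$ with $\|h\|_{1,q}<\infty$. The norm $[\cdot]_q$ increases with $q$ and is invariant under $t\mapsto ct$ for $c\neq0$. Summing a geometric series gives
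\begin{equation}\label{eq:uloc}
[g]_q\asymp\sup\bigl\{\|g(\pm e^v)\|_{L_q(I)}:I\text{ a unit interval, either sign}\bigr\}.
\end{equation}
As in \cite{sch}, a sequence $\{h_\ell\}$ in a Banach space is \emph{absolutely Abel summable} to $h$ if $\sum_\ell R^\ell h_\ell$ converges absolutely for $0<R<1$ and tends to $h$ as $R\uparrow1$.

\subsection{Spherical harmonics}

Let $Z_\ell(\theta,\omega)$ be the reproducing kernel of the spherical harmonics of degree $\ell$. For $f$ on $\R^n$ and $H$ on $\sph^{n-1}\times\R$ write
\[
f_\ell(\theta,t):=\int f(t\omega)Z_\ell(\theta,\omega)\,d\omega,\qquad H_\ell(\theta,t):=\int H(\omega,t)Z_\ell(\theta,\omega)\,d\omega.
\]
The norms $\|Z_\ell\|_\infty$ grow polynomially and $\sum R^\ell Z_\ell$ is the Poisson kernel \cite[Ch.\ IV]{sw}. So the components of a function are absolutely Abel summable to it in $C(\sph^{n-1})$, in $L_1(\sph^{n-1})$, and in $L_1(\R^n,|u|^\alpha du)$.

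Let $C_\ell$ be the Gegenbauer polynomial of index $\frac{n-2}2$ with $C_\ell(1)=1$. For bounded measurable $g$ and a spherical harmonic $Y$ of degree $\ell$, the Funk--Hecke formula reads
\begin{equation}\label{eq:fh}
\int g(\theta\cdot\omega)Y(\omega)\,d\omega=Y(\theta)\,|\sph^{n-2}|\int_{-1}^1g(z)C_\ell(z)(1-z^2)^{(n-3)/2}\,dz.
\end{equation}
Accordingly, put
\[
\A_\ell g(t):=2|\sph^{n-2}|\int_0^1g(tz)C_\ell(z)(1-z^2)^{(n-3)/2}\,dz.
\]
In the variable $v$ this is convolution with an integrable, exponentially decaying function supported in $[0,\infty)$. It therefore acts on all distributions that are tempered near $v=-\infty$, and it commutes with $\partial_v$. On tempered distributions $\A_\ell=\lambda_\ell(D)$, where
\[
\lambda_\ell(y)=\frac{2\pi^{(n-1)/2}\,\Gamma(\frac{2-iy}2)\Gamma(\frac{1-iy}2)}{\Gamma(\frac{n+\ell-iy}2)\Gamma(\frac{2-\ell-iy}2)}
\]
is a tabulated Mellin transform; see \cite[\S\,5.1]{sch}. The multipliers of \cite[\S\,4.1]{sch} are
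\[
N_\ell^\alpha=E/\lambda_\ell,\qquad\text{where }E(y):=\prod_{j=0}^{\alpha-1}(-iy-j),\text{ so that }E(D)=t^\alpha\partial_t^\alpha.
\]
The only possible real zero of $\lambda_\ell$ is a simple one at $0$, and $E$ cancels it. By Stirling's formula, $\lambda_\ell\in S_1^{-(n-1)/2}$ and $N_\ell^\alpha\in S_1^{s_0}$ are elliptic.

\section{ADZ spaces}\label{sec:adz}

Our negative results concern arbitrary elliptic multipliers $M_\ell$. For the positive results it suffices to multiply all the $N_\ell^\alpha$ by one common factor.

\subsection{A family of functions}

\begin{defn}
A symbol $P\in S_\rho^\tau$ with $0<\tau<\frac12$ is \emph{admissible} if it is the Fourier transform of a real, compactly supported distribution and
\[
|P(y+ia)|\gtrsim\langle y\rangle^\tau\qquad(y\in\R,\ |a|\leq\alpha).
\]
The constant $P=1$ also counts as admissible, of order $0$ and of every type.
\end{defn}

Let $P$ be admissible and $P_\alpha(y):=P(y-i\alpha)$. Since $P_\alpha$ is the convolution of $P$ with a Schwartz function, $P_\alpha\in S_\rho^\tau$. Hence $1/P$ and $1/P_\alpha$ lie in $S_\rho^{-\tau}$. By Cauchy's theorem, the kernels of $P_\alpha(D)^{\pm1}$ are $e^{\alpha v}$ times those of $P(D)^{\pm1}$. Consequently
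\begin{equation}\label{eq:conj}
P_\alpha(D)^{\pm1}\{t^\alpha G\}=t^\alpha P(D)^{\pm1}G\qquad\text{if $G$ and $t^\alpha G$ are both tempered.}
\end{equation}

\begin{defn}
The \emph{activation function} of $P$ is given by $\kappa(z):=z^\alpha\gamma(\log z)$ for $z>0$ and $\kappa(z):=0$ for $z\leq0$, where
\[
\hat\gamma(y):=\frac1{P(y)\prod_{j=1}^\alpha(j-iy)}\in S_\rho^{-\alpha-\tau}.
\]
\end{defn}

If $P=1$, Euler's beta integral gives $\kappa(z)=\delta^{(-\alpha)}(z-1)$. Otherwise $\hat\gamma$ is integrable. In both cases $\gamma$ is real, bounded and rapidly decreasing.

\subsection{The definition}

\begin{defn}\label{def:L}
Let $M=\{M_\ell\}_{\ell\geq0}$ be elliptic symbols in $S^s_\rho$; no uniformity in $\ell$ is required. The \emph{ADZ space} $\sfL_q^\alpha(M)$, of order $s$ and type $\rho$, consists of the $f\in C^{\alpha-1}(\R^n)$ such that
\begin{enumerate}
\item every $f_\ell(\theta,\cdot)$ is tempered;
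\item every $G_\ell(\theta,\cdot):=t^{-\alpha}M_\ell(D)f_\ell(\theta,\cdot)$ is locally integrable;
\item the extensions $h_\ell$ of $G_\ell$ given by $h_\ell(\theta,-t)=(-1)^{\ell+\alpha}h_\ell(\theta,t)$ are absolutely Abel summable in $L_{1,q}$.
\end{enumerate}
If $h$ is the Abel sum, $\|f\mid\sfL_q^\alpha(M)\|:=\|h\|_{1,q}$. For admissible $P$ of order $\tau$, we write $\sfL_q^\alpha[P]$ for the space with $M_\ell=P_\alpha N_\ell^\alpha$. Its order is $s_0+\tau$.
\end{defn}

The Abel sum is \emph{symmetric}, by which we mean $h(-w,-b)=(-1)^\alpha h(w,b)$. For $h\in L_{1,1}$ consider the infinitely wide network
\[
\I_Ph(x):=2\iint_{b>0}h(w,b)\,b^{\alpha-1}\kappa(w\cdot x/b)\,db\,dw.
\]
By \eqref{eq:uloc} and the decay of $\gamma$,
\begin{equation}\label{eq:Ibound}
|\I_Ph(x)|\lesssim|x|^\alpha\|h\|_{1,1}.
\end{equation}

\begin{defn}
$\sfN_q^\alpha[P]$ consists of the functions $T+\I_Ph$, where $T$ is a polynomial of degree less than $\alpha$ and $h\in L_{1,q}$ is symmetric. Its seminorm is the infimum of $\|h\|_{1,q}$ over all such representations.
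\end{defn}

For dual Radon transforms the $G_\ell$ are easy to compute.

\begin{lem}\label{lem:radon}
Suppose that $H(-w,-t)=H(w,t)$, that $H(w,\cdot)\in C^\alpha(\R)$ for almost every $w$, and that $\partial_t^jH\in L_{1,\infty}$ for $0\leq j\leq\alpha$. Let $f(x)=\int H(w,w\cdot x)\,dw$. Then $f$ is bounded and $C^\alpha$, and $f_\ell=\lambda_\ell(D)H_\ell$. For $M_\ell=P_\alpha N_\ell^\alpha$ we have $G_\ell=P(D)\partial_t^\alpha H_\ell$.
\end{lem}
\begin{proof}
The first claim follows by dominated convergence. Fubini's theorem, \eqref{eq:fh} and the parity $H_\ell(\theta,-t)=(-1)^\ell H_\ell(\theta,t)$ give $f_\ell=\A_\ell H_\ell$. Hence $N_\ell^\alpha(D)f_\ell=t^\alpha\partial_t^\alpha H_\ell$, and \eqref{eq:conj} applies.
\end{proof}

\subsection{Discussion}\label{sec:amend}

By \cite[Def.\ 4.9]{sch}, $\sfL^\alpha_\infty[1]=\sfL^\alpha\cap C^{\alpha-1}$, with the same seminorm. Members of the space $\sfN^\alpha$ of \cite[Def.\ 6.2]{sch} are required to equal
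\begin{equation}\label{eq:old}
\iint_{|b|\leq r}h(w,b)\,\delta^{(-\alpha)}(w\cdot x-b)\,db\,dw\qquad(|x|\leq r)
\end{equation}
for one $h\in L_{1,\infty}$ and all $r>0$. For $z\neq0$ we have $\delta^{(-\alpha)}(z)-(-1)^\alpha\delta^{(-\alpha)}(-z)=z^{\alpha-1}/(\alpha-1)!$. So for symmetric $h$, \eqref{eq:old} differs from $\I_1h$ by a polynomial of degree less than $\alpha$. The case $P=1$, $q=\infty$ of our chain is therefore that of \cite{sch} with two amendments, and both are needed.

First, letting $r\downarrow0$ in \eqref{eq:old} shows that every member of $\sfN^\alpha$ vanishes at the origin. The Gaussian lies in $\B^\alpha$ and does not, so a polynomial term must be allowed.

Second, $f(x)=\int e^{-|w\cdot x|}\,dw$ is radial with $f_0=\A_0e^{-t}$. Thus $G_0=(-1)^\alpha e^{-t}$ and $f\in\sfL^\alpha$. But $f$ is not differentiable at $0$, whereas \eqref{eq:old} is $C^1$ when $\alpha\geq2$. This is why we ask for $f\in C^{\alpha-1}$, which every $f\in\B^\alpha$ satisfies.

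\section{Plane waves \& Mellin multipliers}\label{sec:wave}

Let $0<\rho\leq1$, $1\leq q\leq\infty$ and $\tau\geq0$. Call $(\rho,q,\tau)$ \emph{attainable} if $s=s_0+\tau$ satisfies \eqref{eq:range}. This condition does not involve $n$. For admissible $P$ put
\[
e_P(t):=P(D)\{e^{-it}\},\qquad e_P(-t):=\overline{e_P(t)}=P(D)\{e^{it}\}\qquad(t>0).
\]

\begin{theorem}\label{thm:wave}\leavevmode
\begin{enumerate}
\item[(i)] If $(\rho,q,\tau)$ is attainable, there is an admissible $P$ of order $\tau$ and type $\rho$ with $[e_P]_q\leq1$.
\item[(ii)] If some elliptic $W\in S_\rho^{\alpha+\tau}$ satisfies $\|W(D)\cos(Nt)\|_{L_q([-1,2],dv)}\lesssim N^\alpha$ for all $N\geq1$, then $(\rho,q,\tau)$ is attainable.
\end{enumerate}
\end{theorem}

The strict inequality in \eqref{eq:range} has a topological cause. A nonvanishing Fourier transform of bounded norm cannot change its mean rate of winding over long distances.

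\begin{lem}\label{lem:wind}
For every $C$ there is a $\Lambda_0$ with the following property. Let $\Lambda\geq\Lambda_0$, and let $F$ be the Fourier transform of a complex measure on $[-C,C]$ of total variation at most $C$. If $|F|\geq1$ on $[-\Lambda,\Lambda]$ and $\vartheta$ is a continuous argument of $F$ there, then
\[
|\vartheta(\Lambda)-2\vartheta(0)+\vartheta(-\Lambda)|<\Lambda.
\]
\end{lem}
\begin{proof}
See Appendix \ref{app:wind}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:wave}(i)}

If $\tau=0$, take $P=1$. Otherwise $\rho<\frac12$ and $q<2$. If $q=1$, the strict inequality allows us to increase $q$ slightly, which only increases $[\cdot]_q$. So assume
\[
0<\rho<\tfrac12,\qquad1<q<2,\qquad0<\tau\leq(1-2\rho)(\tfrac1q-\tfrac12).
\]
By Lemma \ref{lem:chirp}, the frequency $y$ of $e^{-it}$ is located at $v=\log y$. A multiplier of type $\rho$ can move it by about $y^{-\rho}$. We use this freedom to gather whole frequency bands at single points, as in the pulse compression of radar chirps.

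\fbox{Construction of $P$}

Put $y_k:=k^{1/\rho}$ and $c_k:=\log y_k$. Then
\[
y_k\geq k^2,\qquad2k\leq y_{k+1}-y_k\asymp y_k/k,\qquad c_{k+1}-c_k\asymp1/k.
\]
Let $\eta:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\eta_k(y):=\eta((y-y_k)/k)$. For an integer $k_0$ to be chosen, let $A:=y_{k_0}$ and form the smoothed staircase
\[
\Sigma(y):=c_{k_0}+\sum_{k>k_0}(c_k-c_{k-1})\eta_k(y).
\]
Let $\varphi$ be the odd smooth function with $\varphi'(y)=\eta_{k_0}(y)(\Sigma(y)-\log y)$ for $y>0$, and put
\[
P_0(y):=(A^2+y^2)^{\tau/2}e^{i\varphi(y)}.
\]
On $[y_k,y_{k+1}]$ with $k\geq k_0$, the $j$th derivative of $\Sigma-\log$ is $O(k^{-1-j})$ for all $j\geq0$, because $y\geq k^2$. Moreover $k\asymp y^\rho$ there, and $\varphi=0$ on $[-A,A]$. Hence
\begin{equation}\label{eq:P0}
|P_0^{(j)}(y)|\lesssim_j(A+|y|)^{\tau-\rho j}\qquad\text{uniformly in }k_0.
\end{equation}
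Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and has compact support in $(-2,2)$. Define $P:=\F\{\chi\,\F^{-1}\{P_0\}\}$. Its kernel is compactly supported, and it is real because $P_0(-y)=\overline{P_0(y)}$. The difference $P-P_0$ is a Schwartz function, so $P\in S_\rho^\tau$.

With $\chi_a:=e^{-av}\chi$ we have $P(\cdot+ia)=\frac1{2\pi}P_0*\hat\chi_a$ and $\frac1{2\pi}\int\hat\chi_a=1$. By \eqref{eq:P0},
$|P_0(y-\xi)-P_0(y)|\lesssim(A+|y|)^{\tau-\rho}\langle\xi\rangle^2$. Therefore
\[
|P(y+ia)-P_0(y)|\lesssim A^{-\rho}|P_0(y)|\qquad(|a|\leq\alpha),
\]
uniformly in $k_0$. Fixing $k_0$ large makes $P$ admissible.

\fbox{Proof that $[e_P]_q<\infty$}

The function $(P-P_0)(D)e^{-it}$ is bounded. So is $((1-\eta_{k_0+1})P_0)(D)e^{-it}$. Indeed, this multiplier is the sum of a $C_c^\infty$ function and a symbol supported in $y\leq-1$, and the latter produces a Schwartz function by Lemma \ref{lem:chirp}.

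On $[y_{k_0+1},\infty)$ we have $P_0\,\F\{e^{-it}\}=be^{i\Psi}$, where $\Psi'=\Sigma$ and $|b^{(j)}(y)|\lesssim y^{\tau-1/2-j}$. So what remains of $e_P$ is $\sum_{k>k_0}g_k$, with
\[
g_k(v):=\frac1{2\pi}\int b(y)z_k(y)e^{-iy(v-c_k)}\,dy,\qquad z_k(y):=(\eta_k-\eta_{k+1})(y)\,e^{i(\Psi(y)-c_ky)}.
\]
The function $z_k$ is supported in $[y_k,y_{k+1}+k+1]$. It is \emph{constant} on $[y_k+k,y_{k+1}]$, where $\Sigma=c_k$. On the two end intervals, of length $O(k)$, we have $|z_k^{(j)}|\lesssim k^{-j}$. By Leibniz' rule,
\[
\|bz_k\|_1\lesssim y_k^{\tau-1/2}\,y_k/k,\qquad\|(bz_k)^{(j)}\|_1\lesssim y_k^{\tau-1/2}\,k^{1-j}\quad(j\geq1).
\]
Integrating by parts zero, one or three times gives
\[
|g_k(v)|\lesssim y_k^{\tau-1/2}\min\Bigl(\frac{y_k}k,\frac1{|v-c_k|}\Bigr)\pi_k(v),\qquad\pi_k(v):=(1+k|v-c_k|)^{-2}.
\]
If $c_{k'}$ is the point of the sequence nearest to $v$, then
$k|v-c_k|\gtrsim k|\log(k/k')|\gtrsim\min(k,|k-k'|)$. Hence $\sum_k\pi_k(v)\lesssim1$. Apply H\"older's inequality with the weights $\pi_k(v)$ and integrate over a unit interval $I$. As $q>1$, we obtain
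\[
\int_I\Bigl|\sum_kg_k\Bigr|^q\,dv\lesssim\sum_ky_k^{q(\tau-1/2)}\Bigl(\frac{y_k}k\Bigr)^{q-1}\sup_I\pi_k\leq\sum_k\frac1k\sup_I\pi_k.
\]
The last step holds because our bound on $\tau$ is equivalent to $q(\tau-\frac12)+(1-\rho)(q-1)\leq-\rho$.

The indices $k$ with $\operatorname{dist}(c_k,I)\leq1$ have bounded ratios, so they contribute $O(1)$. The others contribute at most $\sum k^{-3}$. By \eqref{eq:uloc}, $[e_P]_q<\infty$. Multiplying $P$ by a small positive constant finishes the proof.\qed

\subsection{Proof of Theorem \ref{thm:wave}(ii)}

Replacing $\rho$ by $\min(\rho,\frac12)$ and $q$ by $\min(q,2)$ preserves the hypothesis and does not change attainability. So let $\rho\leq\frac12$ and $q\leq2$. Put
\[
u_N:=N^{-\alpha-\tau}W(D)\cos(Nt),\qquad\delta:=N^{-\rho}\geq N^{-1/2}.
\]
The $u_N$ are smooth functions and form a bounded set of tempered distributions. By hypothesis, $\|u_N\|_{L_q[-1,2]}\lesssim N^{-\tau}$.

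Let $\psi\in C_c^\infty(0,\infty)$ equal $1$ on $[\frac14,4]$. By Lemma \ref{lem:chirp},
\[
\psi(y/N)\hat u_N(y)=N^{-1/2}a_N(y)e^{i\Phi(y)},\qquad\Phi(y):=y\log(y/N)-y,
\]
where $|a_N|\lesssim1$ and $|a_N'|\lesssim\delta$. For large $N$, ellipticity gives $|a_N|\gtrsim1$ and $|a_N'/a_N|\leq C_0\delta$ on $[N/2,3N]$, with $C_0$ independent of $N$.

\fbox{Localization to a window}

Let $\chi$ be as above, let $B\geq1$ be a constant to be chosen, and let $v_0\in[0,\log2]$. Put
\[
U(v):=u_N(v)\,\chi\Bigl(\frac{v-v_0}{B\delta}\Bigr).
\]
Then $2\pi\hat U(y)$ is the value of $\hat u_N$ on the test function $z\mapsto B\delta\,\hat\chi(B\delta(y-z))e^{i(y-z)v_0}$.

Let $y\in[N/2,3N]$. On the support of $1-\psi(z/N)$ we have $\delta|y-z|\gtrsim(N+|z|)^{1/2}$. So after multiplication by $1-\psi(z/N)$, each Schwartz seminorm of the test function decays faster than any power of $N$. Thus
\[
\hat U(y)=\frac{N^{-1/2}}{2\pi}\int(a_Ne^{i\Phi})(y-\xi)\,e^{i\xi v_0}B\delta\,\hat\chi(B\delta\xi)\,d\xi+O_B(N^{-1}).
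\]
We also have
\[
(a_Ne^{i\Phi})(y-\xi)=a_N(y)e^{i\Phi(y)-i\xi\Phi'(y)}+O(\delta|\xi|+\xi^2/N).
\]
This is Taylor's theorem for $|\xi|\leq N/4$ and is trivial otherwise. Since $\delta^2N\geq1$, Fourier inversion yields
\[
N^{1/2}\hat U(y)=a_N(y)e^{i\Phi(y)}\chi\Bigl(\frac{\log(y/N)-v_0}{B\delta}\Bigr)+O(1/B)+O_B(N^{-1/2}),
\]
where the first error constant does not depend on $B$.

Put $y_0:=Ne^{v_0}$ and $Y:=B\delta N/2$. Fix $B\geq12(C_0+1)$ large enough, and then let $N$ be large. For $|y-y_0|\leq Y$ the cutoff in the last display equals $1$, so
\begin{equation}\label{eq:window}
N^{1/2}\hat U(y)=a_N(y)e^{i\Phi(y)}(1+\epsilon(y)),\qquad|\epsilon(y)|\leq\tfrac12\qquad(|y-y_0|\leq Y),
\end{equation}
uniformly in $v_0$. From now on constants may depend on $B$.

There are $\gtrsim1/\delta$ choices of $v_0$ whose windows are disjoint and contained in $[-1,2]$. For one of them,
\begin{equation}\label{eq:small}
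\|U\|_q\lesssim\delta^{1/q}N^{-\tau}.
\end{equation}

\fbox{Proof of the inequality in \eqref{eq:range}}

By \eqref{eq:window}, \eqref{eq:small} and the Hausdorff--Young inequality,
\[
N^{-1/2}(\delta N)^{1-1/q}\lesssim\delta^{1/q}N^{-\tau}.
\]
Letting $N\to\infty$ gives $\tau\leq(1-2\rho)(\frac1q-\frac12)$.

\fbox{Proof of strictness}

Suppose $q=1$, $\rho<\frac12$ and $\tau=\frac12-\rho$. Then \eqref{eq:small} reads $\|U\|_1\lesssim N^{-1/2}$. For a constant $c$ put
\[
F(z):=cN^{1/2}\,\hat U(y_0+z/\delta)\,e^{-iv_0z/\delta},\qquad\Lambda:=\delta Y=\tfrac12BN^{1-2\rho}.
\]
Then $F$ is the Fourier transform of a measure on $[-2B,2B]$ whose total variation is bounded in $N$. By \eqref{eq:window}, $c$ can be chosen independently of $N$ so that $|F|\geq1$ on $[-\Lambda,\Lambda]$.

We estimate the second difference of the argument $\vartheta$ of $F$ from \eqref{eq:window}. The linear phase contributes nothing. Since $\Phi''\geq1/(3N)$, the phase $\Phi$ contributes at least $Y^2/(3N)=B\Lambda/6$. The factors $a_N$ and $1+\epsilon$ contribute at most $2C_0\Lambda$ and $\pi$ in absolute value. Hence
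\[
\vartheta(\Lambda)-2\vartheta(0)+\vartheta(-\Lambda)\geq2\Lambda-\pi.
\]
As $\Lambda\to\infty$ with $N$, this contradicts Lemma \ref{lem:wind}.\qed

\section{Barron spaces \& neural networks}\label{sec:main}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $0<\rho\leq1$, $1\leq q\leq\infty$ and $s\geq s_0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\B^\alpha\subset\sfL_q^\alpha(M)$, as sets, for some ADZ space of order $s$ and type $\rho$.
\item[(b)] $s\leq\frac{n-1}2+\alpha+(1-2\rho)_+(\frac1q-\frac12)_+$, with strict inequality if $q=1$ and $\rho<\frac12$.
\item[(c)] There is an admissible $P$ of order $s-s_0$ and type $\rho$ such that $\B^\alpha\subset\sfL_q^\alpha[P]\subset\sfN_q^\alpha[P]$, with
\begin{align*}
\|f\mid\sfL_q^\alpha[P]\|&\leq\|f\mid\B^\alpha\|&&\text{for }f\in\B^\alpha,\\
\|f\mid\sfN_q^\alpha[P]\|&\leq\|f\mid\sfL_q^\alpha[P]\|&&\text{for }f\in\sfL_q^\alpha[P].
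\end{align*}
\end{enumerate}
The symbol $P$ in (c) can be chosen to depend only on $\alpha$, $\rho$, $q$ and $s-s_0$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}

Put $\tau:=s-s_0$. Clearly (c) implies (a). Assume (b), and take $P$ from Theorem \ref{thm:wave}(i). The two inclusions follow the scheme of \cite[\S\,5]{sch}.

\fbox{Proof of the first inclusion in (c)}

Let $f=\F\{\phi\}\in\B^\alpha$. In polar coordinates, $f(x)=\int H(w,w\cdot x)\,dw$ with
\begin{equation}\label{eq:H}
H(\theta,t):=\frac12\int_0^\infty r^{n-1}\bigl(\phi(r\theta)e^{irt}+\phi(-r\theta)e^{-irt}\bigr)\,dr.
\end{equation}
This $H$ satisfies the hypotheses of Lemma \ref{lem:radon}. Regard $\phi_\ell$ as a function on $\R^n$; then $H_\ell$ is given by \eqref{eq:H} with $\phi_\ell$ in place of $\phi$. Define
\[
h[\phi](\theta,t):=\frac12\int_0^\infty r^{n-1+\alpha}\bigl(i^\alpha\phi(r\theta)e_P(-rt)+(-i)^\alpha\phi(-r\theta)e_P(rt)\bigr)\,dr.
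\]
Minkowski's inequality and the dilation invariance of $[\cdot]_q$ give
\begin{equation}\label{eq:contract}
\|h[\phi]\|_{1,q}\leq[e_P]_q\int|u|^\alpha|\phi(u)|\,du\leq\|f\mid\B^\alpha\|.
\end{equation}
Since $P(D)$ commutes with dilations, Lemma \ref{lem:radon} shows that $G_\ell=h[\phi_\ell]$ for $t>0$. (To move $P(D)$ under the integral, pair with a test function and use Fubini's theorem.) The function $h[\phi_\ell]$ is symmetric and has parity $(-1)^\ell$ in $\theta$. So $h_\ell=h[\phi_\ell]$ for $t<0$ as well.

The $\phi_\ell$ are absolutely Abel summable to $\phi$ in $L_1(|u|^\alpha du)$. By \eqref{eq:contract}, the $h_\ell$ are therefore absolutely Abel summable to $h[\phi]$ in $L_{1,q}$. Thus $f\in\sfL_q^\alpha[P]$, and \eqref{eq:contract} is the required inequality.

\fbox{Proof of the second inclusion in (c)}

This part is valid for every admissible $P$. Let $f\in\sfL_q^\alpha[P]$, with $G_\ell$, $h_\ell$ and $h$ as in Definition \ref{def:L}. It suffices to show that
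\begin{equation}\label{eq:rep}
f=T_f+\I_Ph.
\end{equation}
Each $G_\ell$ is a finite sum of spherical harmonics of degree $\ell$ times functions of $t$. These functions are uniformly locally integrable in $v$, because $h_\ell\in L_{1,q}$. So
\[
V_\ell(\theta,t):=t^\alpha(\gamma*G_\ell)(\theta,t)=\int_0^\infty G_\ell(\theta,b)\,b^{\alpha-1}\kappa(t/b)\,db
\]
is continuous and $O(t^\alpha)$. We have the operator identity $E(D)t^\alpha=t^\alpha\prod_{j=1}^\alpha(j+\partial_v)$. Together with the definition of $\gamma$ and \eqref{eq:conj}, it gives
\[
E(D)V_\ell=t^\alpha P(D)^{-1}G_\ell=P_\alpha(D)^{-1}\{t^\alpha G_\ell\}=N_\ell^\alpha(D)f_\ell.
\]
Applying $\A_\ell$ yields $E(D)\A_\ell V_\ell=E(D)f_\ell$. Hence $f_\ell-\A_\ell V_\ell$ is a polynomial in $t$ of degree less than $\alpha$. Since $\A_\ell V_\ell=O(t^\alpha)$ and $f-T_f=o(|x|^{\alpha-1})$ at the origin, this polynomial is $(T_f)_\ell$. By \eqref{eq:fh},
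\[
(f-T_f)_\ell(\theta,t)=\A_\ell V_\ell(\theta,t)=\I_Ph_\ell(t\theta).
\]
Multiply by $R^\ell$, sum over $\ell$ and let $R\uparrow1$. The left side tends to $(f-T_f)(t\theta)$, and by \eqref{eq:Ibound} the right side tends to $\I_Ph(t\theta)$. At the origin \eqref{eq:rep} is trivial.

\fbox{Proof that (a) implies (b)}

Let $a\in X:=L_1((0,\infty),\langle r\rangle^\alpha dr)$ and $\phi(u):=|u|^{1-n}a(|u|)$. Then $f=\F\{\phi\}\in\B^\alpha$, and \eqref{eq:H} becomes $H_a(t)=\int_0^\infty a(r)\cos(rt)\,dr$. By Lemma \ref{lem:radon},
\[
t^\alpha G_0=W(D)H_a,\qquad\text{where }W:=M_0\lambda_0\in S_\rho^{\alpha+\tau}\text{ is elliptic.}
\]
By (a), the map $a\mapsto W(D)H_a$ takes $X$ into $L_q[-1,2]$. It is continuous into the tempered distributions, so it is bounded by the closed graph theorem.

Let $a$ run through probability densities concentrating at $r=N\geq1$. Then $H_a\to\cos(Nt)$ as tempered distributions, and $\|a\|_X\to\langle N\rangle^\alpha$. Testing the smooth function $W(D)\cos(Nt)$ against $C_c^\infty(-1,2)$ shows that its $L_q[-1,2]$ norm is $O(N^\alpha)$. Theorem \ref{thm:wave}(ii) now gives (b).\qed

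\subsection{Finite neural networks}

We now check that the order of $\sfL^\alpha_q[P]$ is the smoothness that enters the rate $m^{-s/n}$. Let
\[
\mathbb U_q[P]:=\bigl\{(f-T_f)|_K:f\in\sfL_q^\alpha[P],\ \|f\mid\sfL_q^\alpha[P]\|\leq1\bigr\}\subset L_2(K).
\]

\begin{theorem}\label{thm:rates}
Let $P$ be admissible of order $\tau$ with activation function $\kappa$, and let $s=s_0+\tau$.
\begin{enumerate}
\item[(i)] For all $g\in\mathbb U_q[P]$ and $m\geq1$ there are $a_j\in\mathbb C$ and $u_j\in\R^n$ with
\[
\Bigl\|g-\sum_{j=1}^ma_j\kappa(u_j\cdot x)\Bigr\|_{L_2(K)}\lesssim m^{-s/n}.
\]
\item[(ii)] If $q\leq2$ or $P=1$, then $e_m(\mathbb U_q[P])\asymp m^{-s/n}$ in $L_2(K)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:rates}.
\end{proof}

Part (ii) covers every space that occurs in Theorem \ref{thm:main}(c). The gain can also be had without giving up the supremum bound of \cite{sch}.

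\begin{cor}
For every $s\in(s_0,\frac n2+\alpha)$ there is an admissible $P$ of order $s-s_0$ such that $\mathsf X:=\sfL_1^\alpha[P]\cap\sfL_\infty^\alpha[1]$, with the larger of the two seminorms, satisfies
\[
\B^\alpha\subset\mathsf X\subset\sfL^\alpha
\]
contractively. After subtraction of Taylor polynomials, the unit ball of $\mathsf X$ has $e_m\asymp m^{-s/n}$, whereas that of $\sfL^\alpha\cap C^{\alpha-1}$ has $e_m\asymp m^{-s_0/n}$.
\end{cor}
\begin{proof}
Apply Theorem \ref{thm:main} with $q=1$ and $0<\rho<\frac n2+\alpha-s$, and again with $q=\infty$ and order $s_0$. Then use Theorem \ref{thm:rates}. The functions that give its lower bound in Appendix \ref{app:rates} are bounded in both seminorms.
\end{proof}

\subsection{Discussion}\label{sec:discussion}

The order $s_0$ has appeared in several forms. Liflyand \cite{lif}, extending a result of Trigub, obtains the $\frac{n-1}2$ radial derivatives mentioned in the introduction. The analysis of ReLU networks in \cite{ongie} rests on inverting the dual Radon transform. He and Tian \cite{ht} identify the networks with activation $\delta^{(-\alpha)}$ and square integrable density with the Sobolev space $H^{s_0}$, and give sharp Sobolev embeddings for $L_p$ densities. All these works, like \cite{sch}, use classical derivatives. Theorem \ref{thm:main} shows that $s_0$ is the best ADZ order that classical symbols can give for $\B^\alpha$, whatever $q$ is.

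That $\frac n2+\alpha$ is the right number from the viewpoint of entropy is known. Siegel and Xu \cite{sx} point out the factor $m^{1/(2n)}$ between the entropy of the Barron ball and that of the variation space of $\delta^{(-\alpha)}$. Mao and Xu \cite{mx} argue that entropy is what underlies the curse of dimensionality. What Theorems \ref{thm:main} and \ref{thm:rates} add is that this gap is accounted for, up to an arbitrarily small loss, by elliptic pseudolocal derivatives. They also show that the loss cannot be removed for any $\rho>0$. The upper bounds in Theorem \ref{thm:rates} rest on the general theorem of \cite{sx}, and for $P=1$ they are already contained there.

The gain has a price: the activation $\kappa$ depends on $P$ and is no longer a truncated power. Moreover, our rates are in $L_2(K)$, with constants that depend on $n$. We do not know whether the rate $m^{-s/n}$ persists in the uniform norm when $P\neq1$.

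\appendix

\section{Proof of Lemma \ref{lem:wind}}\label{app:wind}

The lemma is a finitary relative of Bohr's theorem that an almost periodic function bounded away from zero has a mean motion; see \cite{jt}. The three-part splitting below is borrowed from arithmetic regularity lemmas \cite{gt}. Dirichlet's theorem has been applied to related questions in the Wiener algebra by Lebedev \cite{leb}.

In this appendix implied constants depend only on $C$. Note that $|\vartheta'|\leq|F'|\leq C^2$ on $[-\Lambda,\Lambda]$.

Expand $\chi(z/\Lambda)F(z)$ in a Fourier series on $[-2\Lambda,2\Lambda]$, with $\chi$ as in \S\,\ref{sec:wave}. If $F=\hat\nu$, the coefficient at $\xi\in\frac\pi{2\Lambda}\mathbb Z$ is $\frac14\int\hat\chi(\Lambda(x-\xi))\,d\nu(x)$. Since $\hat\chi$ decreases rapidly,
\[
F(z)=\sum_{j\geq1}a_je^{i\xi_jz}\quad(|z|\leq\Lambda),\qquad\sum_j|a_j|\leq C_1,
\]
with distinct $\xi_j\in\frac\pi{2\Lambda}\mathbb Z$ and $1\leq C_1\lesssim1$. Order the terms so that $|a_j|$ is nonincreasing.

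Let $\epsilon\in(0,\frac12)$ and $p:=\lceil8\pi C_1\rceil$. Define $J_0:=1$ and $J_{i+1}:=\lceil\epsilon^{-2}p^{J_i}\rceil$. For some $i\leq8C_1$, the numbers $J:=J_i$ and $J':=J_{i+1}$ satisfy
\[
\sum_{J<j\leq J'}|a_j|\leq\tfrac18.
\]
In particular, $J$ is bounded in terms of $C$ and $\epsilon$. The tail $r(z):=\sum_{j>J'}a_je^{i\xi_jz}$ has period $4\Lambda$ and mean square at most $C_1|a_{J'}|\leq C_1^2/J'$.

By Dirichlet's theorem on simultaneous approximation, some integer multiple $T$ of $\epsilon\Lambda p^{-J}$ satisfies
\[
\epsilon\Lambda p^{-J}\leq T\leq\epsilon\Lambda,\qquad|e^{i\xi_jT}-1|\leq2\pi/p\quad(j\leq J).
\]
For $z\in[-\Lambda,\Lambda-T]$ it follows that
\[
|F(z+T)-F(z)|\leq\tfrac14+\tfrac14+|r(z+T)-r(z)|.
\]
By Chebyshev's inequality, the right side is less than $1$ outside a set $\mathcal E$ of measure $\lesssim\Lambda/J'$.

Put $d(z):=\vartheta(z+T)-\vartheta(z)$ on $[-\Lambda,\Lambda-T]$. Outside $\mathcal E$ we have $|F(z+T)/F(z)-1|<1$, and hence $\cos d(z)>0$. The range of $d$ is an interval, of length $\Omega$ say. The part of it where the cosine is nonpositive has measure at least $\Omega/2-\pi$ and lies in $d(\mathcal E)$. As $d$ is $2C^2$-Lipschitz, we conclude that $\Omega\lesssim1+\Lambda/J'$.

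Finally, telescoping over $[0,\Lambda]$ and $[-\Lambda,0]$ gives
\begin{align*}
|\vartheta(\Lambda)-2\vartheta(0)+\vartheta(-\Lambda)|&\leq\sum_{0\leq k<\lfloor\Lambda/T\rfloor}|d(kT)-d(kT-\Lambda)|+2C^2T\\
&\lesssim\frac{p^J}\epsilon\Bigl(1+\frac\Lambda{J'}\Bigr)+\epsilon\Lambda\leq\frac{p^J}\epsilon+2\epsilon\Lambda.
\end{align*}
Choose $\epsilon$ small in terms of $C$, and then $\Lambda_0$ large.\qed

\section{Proof of Theorem \ref{thm:rates}}\label{app:rates}

We use the following case of the results of Siegel and Xu \cite[\S\,3]{sx}.

\begin{prop}\label{prop:sx}
Let $\sigma>0$ be a noninteger. Let $\Psi$ be a $C^\sigma$ map from a compact smooth $n$-dimensional manifold, possibly with boundary, into a real Hilbert space. Let $V$ be the closed symmetric convex hull of its range. Then $e_m(V)\leq Cm^{-1/2-\sigma/n}$, and every element of $V$ is within $Cm^{-1/2-\sigma/n}$ of a linear combination of $m$ values of $\Psi$. The constant does not depend on $m$ or on the element.
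\end{prop}

\fbox{The upper bounds}

By \eqref{eq:rep}, it suffices to treat the functions $\I_Ph$ with $\|h\|_{1,1}\leq1$. We may take $h$ real. Put
\[
\sigma:=s-\tfrac n2=\alpha+\tau-\tfrac12\in(\alpha-1,\alpha).
\]
For $j\in\mathbb Z$ let $\kappa_j(z):=e^{-j\alpha}\kappa(e^jz)$, which is $z^\alpha\gamma(j+\log z)$ for $z>0$. Define $\Psi_j(u):=\kappa_j(u\cdot x)\in L_2(K)$ on the shell $1\leq|u|\leq e$. We claim that
\begin{equation}\label{eq:holder}
\|\Psi_j\|_{C^\sigma}\lesssim_L\langle j\rangle^{-L}\qquad\text{for every integer }L\geq0.
\end{equation}
Let $\gamma=\sum_N\gamma_N$, $N=1,2,4,\dots$, be a smooth Littlewood--Paley decomposition. As $\hat\gamma\in S_\rho^{-\alpha-\tau}$, Plancherel's theorem gives $\|\langle v\rangle^L\gamma_N^{(k)}\|_2\lesssim N^{k-\sigma}$. Define $\kappa_{j,N}$ like $\kappa_j$, with the Schwartz function $\gamma_N$ in place of $\gamma$. Then $\kappa_{j,N}\in C^\alpha(\R)$, and for $0\leq k\leq\alpha$,
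\[
\int_{-e}^e|\kappa_{j,N}^{(k)}(z)|^2\,dz\lesssim\sum_{l\leq k}\int_{-\infty}^1e^v|\gamma_N^{(l)}(j+v)|^2\,dv\lesssim\langle j\rangle^{-2L}N^{2(k-\sigma)}.
\]
Here we used $e^v\langle j+v\rangle^{-2L}\lesssim\langle j\rangle^{-2L}$ for $v\leq1$.

Slicing $K$ orthogonally to $u$, we see that the $u$-derivatives of order $k\leq\alpha$ of $\kappa_{j,N}(u\cdot x)$ have $L_2(K)$ norm $\lesssim\langle j\rangle^{-L}N^{k-\sigma}$. These bounds are summable in $N$ for $k\leq\alpha-1$. Moreover,
\[
\sum_NN^{\alpha-1-\sigma}\min(1,N|u-u'|)\lesssim|u-u'|^{\sigma-\alpha+1}.
\]
This proves \eqref{eq:holder}.

Split the integral $\I_Ph$ into the ranges $e^{-j-1}<b\leq e^{-j}$ and substitute $u=e^{-j}w/b$. Then $b^\alpha\kappa(w\cdot x/b)=|u|^{-\alpha}\Psi_j(u)$. By \eqref{eq:uloc},
\[
\I_Ph=\sum_{j\in\mathbb Z}\int\Psi_j\,d\nu_j
\]
for real measures $\nu_j$ on the shell with $\|\nu_j\|\lesssim1$.

Fix $L\geq2s/n+2$. By \eqref{eq:holder}, $\Psi:=(\langle j\rangle^L\Psi_j)_j$ is a $C^\sigma$ map into the Hilbert sum $\bigoplus_jL_2(K)$. Apply Proposition \ref{prop:sx} to $\Psi$ and project onto the $j$th coordinate. For any $m_j\geq0$, the $j$th summand above can then be approximated by $m_j$ neurons with error
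\[
\lesssim\langle j\rangle^{-L}(m_j+1)^{-s/n},
\]
and the set of all its possible values is covered by $2^{m_j}$ balls of that radius. Take $m_j:=\lfloor\frac13m\langle j\rangle^{-2}\rfloor$. Then $\sum m_j\leq m$ and the errors add up to $O(m^{-s/n})$. This proves (i) and the upper bound in (ii).

\fbox{The lower bound}

As in the lower bounds of \cite{sx}, we use many almost orthogonal ridge functions. Let $N$ be a large integer. Suppose $g\in C_c^\infty(0,2)$ satisfies $|\partial_t^jg|\lesssim N^j$ for $j\leq\alpha+1$, and let $\mu$ be a probability density on $\sph^{n-1}$. The function
\[
f(x):=\int g(w\cdot x)\mu(w)\,dw
\]
vanishes near the origin, so $T_f=0$. Lemma \ref{lem:radon}, with $H(w,t)=\frac12(\mu(w)g(t)+\mu(-w)g(-t))$, gives $G_\ell=\frac12\mu_\ell(\theta)P(D)\partial_t^\alpha g$.

As a function of $v$, $\partial_t^\alpha g$ is $O(N^\alpha)$ and has derivative $O(N^{\alpha+1})$. Its localizations to intervals of fixed length thus have $H^\tau$ norm $O(N^{\alpha+\tau})$. The kernel of $P(D)$ has compact support, so $\|P(D)\partial_t^\alpha g\|_{L_2(I)}\lesssim N^{\alpha+\tau}$ for every unit interval $I$. The $\mu_\ell$ are absolutely Abel summable to $\mu$ in $L_1$. Hence
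\[
\|f\mid\sfL_q^\alpha[P]\|\lesssim N^{\alpha+\tau}\quad(q\leq2),\qquad\|f\mid\sfL_q^\alpha[1]\|\lesssim N^\alpha\quad(q\leq\infty).
\]
Let $\mu$ concentrate at a point $\theta$. For a small $c>0$, the closure of the convex set $\mathbb U_q[P]$ then contains all functions $cN^{-\alpha-\tau}g(\theta\cdot x)$ and their averages.

Fix a unit vector $\theta_0$. Choose $J\asymp N^{n-1}$ directions $\theta_1,\dots,\theta_J$ that are $1/N$-separated and within $\frac14$ of $\theta_0$. Let $K'$ be the ball of radius $\frac18$ about $\theta_0/2$, so that $\frac14\leq\theta_l\cdot x\leq1$ on $K'$. Let $\zeta\in C_c^\infty(0,2)$ equal $1$ on $[\frac14,1]$. If $a=a(n)$ is large, every finite $a$-separated set of frequencies satisfies the Ingham-type inequality
\begin{equation}\label{eq:ingham}
\Bigl\|\sum_\xi c_\xi e^{i\xi\cdot x}\Bigr\|_{L_2(K')}^2\gtrsim\sum_\xi|c_\xi|^2.
\end{equation}
Indeed, the Gram matrix with respect to a smooth bump on $K'$ is then uniformly diagonally dominant.

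The normalized Fej\'er kernel $\Delta(t):=\frac1N\sum_{|j|<N}(1-\frac{|j|}N)e^{ijt}$ is nonnegative, and $\sum_{k=1}^N\Delta(t-2\pi k/N)=1$. For signs $\epsilon\in\{\pm1\}^{J\times N}$ put
\[
Q_l(t):=e^{2iNt}\sum_{k=1}^N\epsilon_{lk}\Delta(t-2\pi k/N),\qquad f_\epsilon(x):=\frac{cN^{-\alpha-\tau}}J\sum_{l=1}^J\zeta(\theta_l\cdot x)\,Q_l(a\theta_l\cdot x).
\]
Since $|Q_l|\leq1$, Bernstein's inequality shows that $g(t)=\zeta(t)Q_l(at)$ is a profile of the above kind. So $f_\epsilon$ lies in the closure of $\mathbb U_q[P]$.

On $K'$ the frequencies of $f_\epsilon$ are the $aj\theta_l$ with $N<j<3N$. They are $a$-separated, because $|j\theta-j'\theta'|^2=(j-j')^2+jj'|\theta-\theta'|^2$. Apply \eqref{eq:ingham}, and keep only the $N$ central coefficients of each $Q_l$, whose Fej\'er weights are at least $\frac12$. The discrete Parseval identity gives
\[
\|f_\epsilon-f_{\epsilon'}\|_{L_2(K)}^2\gtrsim\frac{N^{-2\alpha-2\tau}}{J^2N}\sum_{l,k}|\epsilon_{lk}-\epsilon'_{lk}|^2.
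\]
By the Gilbert--Varshamov bound there are $2^{c'JN}$ sign patterns, with $c'>0$ absolute, any two of which differ in at least $JN/4$ places. The corresponding functions are at mutual distance $\gtrsim N^{-\alpha-\tau}J^{-1/2}\asymp N^{-s}$. Taking $N\asymp m^{1/n}$ with a large enough constant gives $e_m(\mathbb U_q[P])\gtrsim m^{-s/n}$.\qed

\end{document}
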